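# The wavelet BLUP on an interval can be computed exactly in O(n) operations for every design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the nonparametric mixed effect model built on compactly supported wavelets, the best linear unbiased predictor (BLUP) is usually replaced by an approximation, because its covariance matrix is dense. We prove that, for a fixed coarsest level and every sorted design of $n$ points in $[0,1]$, the BLUP, its mean squared errors at the design, its GCV score and the likelihood can be computed exactly. This takes $O(n)$ values of the kernel and of the basis functions, and $O(n)$ operations in real arithmetic. No level is truncated, and the constant depends neither on the spacings nor on the variance components. In $[0,1]^d$, after a nearly linear preprocessing, the cost remains linear for designs of Assouad dimension $\delta<3/2$. Otherwise it is at most $n^{3-3/\delta}$, up to logarithms. In the worst case, and up to logarithms, the off-diagonal ranks behind these bounds are the smallest possible for any kernel that reproduces a Sobolev space.

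*AMS subject classifications:* 62G08; 62J07; 65F05; 65T60

*Keywords:* Wavelets; BLUP; Reinsch algorithm; Nonequispaced design; Cluster trees

## 1. Introduction and problem statement

Suppose that we observe
$$Y_i=f(t_i)+\sigma\varepsilon_i,\quad i=1,\dots,n,\qquad f=\sum_k\alpha_k\varphi_{J,k}+b^{1/2}z. \tag{1}$$
The $t_i$ are distinct points of $[0,1]$, the $\varepsilon_i$ are independent standard normal variables and the $\alpha_k$ are fixed effects. The process $z$ is centered Gaussian, independent of the noise, with covariance
$$K^1(x,y)=\sum_{j\ge J}\sum_k\lambda_{j,k}\psi_{j,k}(x)\psi_{j,k}(y). \tag{2}$$
Here $\varphi_{j,k}$ and $\psi_{j,k}$ are compactly supported scaling functions and wavelets.

Angelini, De Canditiis and Leblanc [2] studied this model with $\lambda_{j,k}=2^{-2js}$; see also Huang and Lu [16]. They showed that the BLUP is a penalized least squares estimator over the Sobolev space $H^s$, for any real $s>1/2$. It is thus an analogue of the smoothing spline for noninteger orders. They considered it numerically intractable, since the Reinsch algorithm relies on the structure of splines, and they replaced it by a shrinkage estimator. The guarantee for that estimator is a rate of convergence, and it requires a design density bounded above and below.

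We ask whether the replacement is needed. *Can the BLUP itself be computed at the cost of a smoothing spline, whatever the design?*

Exact linear algorithms are classical for splines of integer order [1,17,22], and are also known for the corresponding Matérn kernels [10]. For Haar and Faber–Schauder functions, whose supports do not overlap within a level, the model is Markov on the dyadic tree and the smoother of [11] applies. Continuous Daubechies wavelets do overlap, at every level. For general kernels there are fast approximations, rational [7] or multiscale [5,23], and wavelet methods for irregular data often pass through a fine dyadic grid [3]. Exact inference at cost $O(n\log^2n)$ is available in multiresolution models with finitely many basis functions, whose knots or supports are arranged for that purpose [9,18].

The closest algorithms are the recursive skeletonization solvers for integral equations [14,15,20]. They work to a prescribed tolerance. For evenly distributed points their cost is linear on curves and of order $n^{3-3/d}$ in dimension $d\ge2$. We know of no earlier exact linear bound for the untruncated kernel (2) with overlapping supports on arbitrary designs.

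We answer the question in the affirmative. First we observe that skeletonization is exact for the kernel (2). On the line, a group of consecutive points then interacts with the remaining points through a space whose dimension is at most logarithmic in the ratio of its diameter to its distance from them. The linear algebra is adapted from [11,14,20]. The main new step is geometric: a greedy rule arranges *any* finite subset of the line, in linear time, into a tree on which a fixed power of these ratios has a bounded average.

Section 2 fixes the assumptions and the cost model. Section 3 gives the algorithm for a given tree, and Section 4 contains the main result. Section 5 treats several variables, with a matching lower bound on ranks. All proofs are in the Appendix.

## 2. Wavelet kernels and the BLUP

### 2.1. Compactly supported wavelets

We work on $[0,1]^d$ with the maximum norm, and boxes have sides parallel to the axes. The integer $J\ge0$ is fixed, as in [2]. Put $V_j=\operatorname{span}_k\varphi_{j,k}$. Only two properties of the system are used, both for all $j\ge J$.

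**(W1)** $V_j\subset V_{j+1}$ and $\psi_{j,k}\in V_{j+1}$.

**(W2)** Each $\varphi_{j,k}$ and $\psi_{j,k}$ vanishes outside a box of diameter at most $L2^{-j}$, called its support. A set of diameter at most $2^{-j}$ meets the supports of at most $p$ functions of level $j$.

The wavelets of Cohen, Daubechies and Vial [12] satisfy both, and so do their isotropic tensor products.

The weights $\lambda_{j,k}\ge0$ are arbitrary, provided that $K^1(x,x)<\infty$ for all $x$. The case of [2] is $\lambda_{j,k}=2^{-2js}$ with $s>d/2$ and sufficiently regular wavelets. In that case $K^0+K^1$, where $K^0(x,y)=\sum_k\varphi_{J,k}(x)\varphi_{J,k}(y)$, is the reproducing kernel of $H^s$ for an equivalent norm.

Unless otherwise stated, constants depend only on $d,J,L,p$.

### 2.2. Quantities to be computed

Let $n\lambda=\sigma^2/b>0$. Define the rows $\Phi_x=(\varphi_{J,k}(x))_k$ and $\Sigma_x=(K^1(x,t_i))_i$. Let $\Phi$ and $\Sigma$ be the matrices with rows $\Phi_{t_i}$ and $\Sigma_{t_i}$, and put $M=\Sigma+n\lambda I$. We assume throughout that $\Phi$ has full column rank, so that the fixed effects are identifiable. By [2, Theorems 3.1 and 4.2], or by the usual kriging formulas, the BLUP is
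$$\hat f_\lambda(x)=\Phi_x\hat\alpha+\Sigma_x\hat c,\qquad \hat\alpha=(\Phi^TM^{-1}\Phi)^{-1}\Phi^TM^{-1}Y,\qquad \hat c=M^{-1}(Y-\Phi\hat\alpha). \tag{3}$$
Its mean squared error is $b\,v(x)$, where $u_x=\Phi_x-\Sigma_xM^{-1}\Phi$ and
$$v(x)=K^1(x,x)-\Sigma_xM^{-1}\Sigma_x^T+u_x(\Phi^TM^{-1}\Phi)^{-1}u_x^T. \tag{4}$$
Let $A_\lambda$ be the matrix that maps $Y$ to $(\hat f_\lambda(t_i))_i$.

Let $X$ be a set of $N\ge2$ *sites*. It consists of the design and of any further points at which a prediction is wanted.

**Definition 2.1.** The *complete fit* on $X$ consists of:

1. the vectors $\hat\alpha$ and $\hat c$;
2. the values $\hat f_\lambda(x)$ and $v(x)$ for all $x\in X$;
3. the diagonal of $A_\lambda$ and the GCV score $n\|Y-A_\lambda Y\|^2/(n-\operatorname{tr}A_\lambda)^2$, when the latter is defined;
4. the numbers $\det M$, $\det(\Phi^TM^{-1}\Phi)$ and $Y^T\hat c$, which give the profile and restricted likelihoods.

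### 2.3. Cost model

An *operation* is an exact arithmetic operation or comparison on real numbers. We also charge $O(1)$ operations for finding the dyadic level of a length, and for listing the dyadic cubes or supports of level $j$ that meet a box of diameter at most $2^{-j}$.

An *evaluation* is one value $K^1(x,y)$, $\varphi_{j,k}(x)$ or $\psi_{j,k}(x)$ with $x,y\in X$. Evaluations are counted separately, and Remark 4.2 discusses their cost.

## 3. Cluster tree approach

A *cluster tree* is a binary tree of subsets of $X$. Its root is $X$, its leaves are the singletons, and every other node $G$, called internal, is the disjoint union of its two children. The root counts as internal. For an internal node of diameter $D_G$, put $j_G=\max(J,\lfloor\log_2(1/D_G)\rfloor)$, so that
$$2^{-j_G-1}<D_G\le2^{J-j_G}. \tag{5}$$

**Definition 3.1.** For an internal node $G$, the list $\mathcal B_G$ consists of

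- the functions $\varphi_{j_G,k}$ whose support meets the bounding box of $G$;
- the wavelets $\psi_{j,k}$, $j\ge j_G$, whose support meets both $G$ and $X\setminus G$.

For a leaf, $\mathcal B_G$ consists of the constant $1$. In both cases $U_G\subset\mathbb R^G$ is the span of the restrictions to $G$ of these functions, and $r_G=1+\#\mathcal B_G$.

The list is finite, and it contains at most $p2^{Jd}$ scaling functions.

**Lemma 3.1.** *For every node $G$:*

(i) *$V_J|_G\subset U_G$, and $K^1(\cdot,y)|_G\in U_G$ for all $y\in X\setminus G$;*

(ii) *$U_G|_{G'}\subset U_{G'}$ for each child $G'$ of $G$.*

A contrast of the observations in $G$ that annihilates $U_G$ is therefore exactly uncorrelated with every observation outside $G$. Such contrasts play the part of the divided differences in the Reinsch algorithm.

**Theorem 3.1.** *Assume (W1) and (W2). Given a cluster tree and its lists $\mathcal B_G$, the complete fit can be computed exactly with $O(\sum_Gr_G^2)$ evaluations and $O(\sum_Gr_G^3)$ operations. The evaluations depend neither on $Y$ nor on $\lambda$.*

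We describe the algorithm here and justify it in Section A.1. The indices $1,2$ refer to the children $G_1,G_2$ of $G$.

*Skeletons.* At a leaf put $S_G=G$. At an internal node, form the matrix of the values of $\mathcal B_G$ on $S_1\cup S_2$, with one row per site. Let $S_G$ index a maximal set of independent rows, and let $T_G$ be the matrix that expresses all rows in terms of these. Put
$$\Omega_G=\begin{pmatrix}0&K^1(S_1,S_2)\\K^1(S_2,S_1)&0\end{pmatrix}.$$

*Upward pass.* Let $w_x=1/(n\lambda)$ at design points and $w_x=0$ at the other sites. Let $y$ be a vector indexed by the design, extended by zero to $X$. At the leaf $G=\{x\}$ put
$$\Delta_G=1+w_xK^1(x,x),\qquad F_G=w_x/\Delta_G,\qquad \eta_G=F_Gy_x.$$
At an internal node, with $\mathcal F=\operatorname{diag}(F_1,F_2)$, put
$$\begin{aligned}F_G&=T_G^T(I+\mathcal F\Omega_G)^{-1}\mathcal FT_G,\\ \eta_G&=T_G^T(I+\mathcal F\Omega_G)^{-1}\binom{\eta_1}{\eta_2},\\ \Delta_G&=\Delta_1\Delta_2\det(I+\mathcal F\Omega_G).\end{aligned} \tag{6}$$

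*Downward pass.* Start from $m_X=0$ and $Z_X=0$. At an internal node, split $\mu=T_Gm_G$ and $\Theta=\Omega_G+T_GZ_GT_G^T$ into blocks according to $S_1,S_2$. Put
$$\begin{aligned}m_1&=\mu_1+\Theta_{12}(I+F_2\Theta_{22})^{-1}(\eta_2-F_2\mu_2),\\ Z_1&=\Theta_{11}-\Theta_{12}(I+F_2\Theta_{22})^{-1}F_2\Theta_{21},\end{aligned} \tag{7}$$
and define $m_2,Z_2$ symmetrically.

At the leaf $G=\{x\}$, with $\zeta=K^1(x,x)+Z_G$, one obtains
$$\Sigma_xM^{-1}y=\frac{m_G+\zeta w_xy_x}{1+\zeta w_x},\qquad K^1(x,x)-\Sigma_xM^{-1}\Sigma_x^T=\frac{\zeta}{1+\zeta w_x}. \tag{8}$$
The two passes are run for $y=Y$ and for each column of $\Phi$.

## 4. Designs on an interval

Let $d=1$. It remains to choose the tree, and the obvious choices do not give a linear bound for Daubechies wavelets.

- For the sites $\frac12\pm2^{-i}$, $1\le i\le N/2$, halving either the interval or the sample cuts the smallest gap. This gives $r_G$ of order $N$.
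- For nearly equal, slowly increasing gaps, always cutting the largest gap removes one site at a time. This gives $\sum r_G^3$ of order $N\log^3N$.

We use a rule that weighs gaps against diameters. Start with every site as a group, and with all $N-1$ gaps between consecutive sites *open*. For an open gap $e$, let $g_e$ be its length and $D_e$ the current diameter of the union of the two groups that it separates.

**Merging rule.** Choose an open gap whose product $g_eD_e$ is not larger than that of either neighboring open gap. Close it, merging its two groups. Repeat until one group remains.

The groups so formed are the nodes of a cluster tree. For $G\ne X$ put
$$\rho_G=\frac{\operatorname{diam}G}{\operatorname{dist}(G,X\setminus G)}.$$

**Theorem 4.1.** *For any $N$ distinct real numbers given in increasing order, the merging rule can be carried out in $O(N)$ operations. Every tree that it produces satisfies*
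$$\sum_{G\ne X}\rho_G^{1/20}\le8N. \tag{9}$$

Since $r_G$ grows at most like $\log\rho_G$, this leads to our main result.

**Theorem 4.2.** *Assume (W1) and (W2) with $d=1$ and $J$ fixed, and let $\Phi$ have full column rank. For every sorted set of $N$ sites in $[0,1]$, the complete fit can be computed exactly with $O(N)$ evaluations and $O(N)$ operations. The constants depend only on $J$, $L$ and $p$.*

Both theorems are proved in Section A.2.

**Remark 4.1.** The weights may depend on $k$, so the theorem covers spatially varying variance components. Each further value of $\lambda$, for instance in a GCV search, costs $O(N)$ operations and no new evaluation.

**Remark 4.2.** Take the wavelets of [12] with $\lambda_{j,k}=2^{-2js}$, and suppose that the sites are multiples of $2^{-B}$. Then an evaluation takes $O(B)$ operations, given a fixed table of constants.

Indeed, for $j\ge B+O(1)$ the values of the basis functions at a site are $2^{j/2}$ times values of the generating functions at integers. These levels contribute nothing to $K^1(x,y)$ for $x\ne y$, and they contribute a geometric series to $K^1(x,x)$. Each coarser level follows from the next finer one in $O(1)$ operations, by the two-scale relations.

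The evaluations thus cost $O(NB)$ operations, once for all $Y$ and $\lambda$. This is proportional to the number of binary digits of the sites.

## 5. Multivariate designs

For $d\ge2$ the cost depends on the dimension of the set of sites. Let $1\le\delta\le d$, and consider the following Assouad-type condition. Dyadic cubes are half-open.

**(D$_\delta$)** For all $j,k\ge0$, each dyadic cube of level $j$ contains at most $C_X2^{k\delta}$ dyadic cubes of level $j+k$ that meet $X$.

Every set satisfies (D$_d$) with $C_X=1$. Subsets of a fixed finite union of bi-Lipschitz arcs, such as a road network, satisfy (D$_1$) with a common constant. The condition does not limit how close two sites may be.

**Theorem 5.1.** *Assume (W1), (W2) and (D$_\delta$). In $O(N\log^{d+2}N)$ operations one can construct a cluster tree and its lists such that*
$$\max_Gr_G\le CN^{1-1/\delta}\log^4N,\qquad \sum_Gr_G^3\le\begin{cases}CN,&\delta<3/2,\\ CN^{3-3/\delta}\log^{13}N,&\delta\ge3/2.\end{cases} \tag{10}$$
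*Here $C$ also depends on $\delta$ and $C_X$. After this preprocessing, the numbers of evaluations and of operations needed for the exact complete fit are at most a constant times the second bound.*

In particular, every planar design can be handled exactly in $N^{3/2}$ operations, up to logarithms. The next result shows that the exponent $1-1/\delta$ cannot be lowered by another tree, nor by giving up wavelets for another Sobolev kernel.

**Theorem 5.2.** *Let $d\ge2$, $1<\delta\le d$ and $s>d/2$. There are sets $X\subset[0,1]^d$ of arbitrarily large cardinality $N$, satisfying (D$_\delta$) with $C_X=d2^{d-1}$, that have the following property. Let $K$ be the reproducing kernel of any Hilbert norm equivalent to that of $H^s([0,1]^d)$. If $N\ge N_0$, every cluster tree on $X$ has a node $G$ with*
$$\operatorname{rank}K(G,X\setminus G)\ge cN^{1-1/\delta}.$$
*The constants $c>0$ and $N_0$ depend only on $d,\delta,s$ and the constants of the norm equivalence.*

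See Section A.3 for the proofs. The construction for Theorem 5.1 combines fair splits [8] with averaging over the position of a cut, as in [4]. The exponent $1-1/\delta$ is known from separator theorems for fractal point sets [25], and the sets in Theorem 5.2 are a version of the Cantor crossbars of [24].

**Remark 5.1.** For $K=K^0+K^1$, Lemma 3.1 gives $\operatorname{rank}K(G,X\setminus G)\le r_G$. With Sobolev weights, every tree on the sets of Theorem 5.2 therefore has $\sum r_G^3\ge cN^{3-3/\delta}$. So $3/2$ is the critical dimension for the operation count of Theorem 3.1. This is a statement about ranks and about that count. It is not a lower bound for all algorithms.

## 6. Conclusions

On an interval, the BLUP of a compactly supported wavelet model with a fixed coarsest level has the same order of arithmetic cost as a smoothing spline, once $O(n)$ kernel and basis values are available. This holds for every sorted design, and it includes the error variances and the usual criteria for choosing $\lambda$. After preprocessing, the cost is also linear in several variables for designs of dimension below $3/2$.

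The results concern exact arithmetic. We have not analyzed rounding errors and we report no numerical experiments. The exponent $1/20$ in (9) and the powers of the logarithm in (10) have not been optimized.

## Appendix A

### A.1. Proofs for Section 3

**Proof of Lemma 3.1.** A leaf has $U_G=\mathbb R^G$, so only inclusions into the space of an internal node need proof.

For such a node, $U_G$ contains $V_{j_G}|_G$. By (W1) it contains the restrictions of $V_J$ and of all wavelets of level below $j_G$. Let $y\in X\setminus G$. If $j\ge j_G$ and $\psi_{j,k}(\cdot)\psi_{j,k}(y)$ does not vanish on $G$, then $\psi_{j,k}\in\mathcal B_G$. This proves (i).

For (ii), note that $j_{G'}\ge j_G$. A member of $\mathcal B_G$ either lies in $V_{j_{G'}}$, or is a wavelet of level at least $j_{G'}$ whose support meets $X\setminus G\subset X\setminus G'$. In the second case it vanishes on $G'$ or belongs to $\mathcal B_{G'}$. □

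We need a form of the Woodbury identity that allows zero weights.

**Lemma A.1.** *Let $W$, $\Gamma$ and $\tilde\Gamma=\Gamma+E\Theta E^T$ be positive semidefinite. Put $R=(I+W\Gamma)^{-1}W$, $\tilde R=(I+W\tilde\Gamma)^{-1}W$ and $F=E^TRE$. Then $I+F\Theta$ is invertible, and*
$$\det(I+W\tilde\Gamma)=\det(I+W\Gamma)\det(I+F\Theta),\qquad E^T\tilde R=(I+F\Theta)^{-1}E^TR.$$

**Proof.** A product of two positive semidefinite matrices has nonnegative eigenvalues, so $R$ and $\tilde R$ exist. We have
$$I+W\tilde\Gamma=(I+W\Gamma)(I+RE\Theta E^T).$$
Since $\det(I+RE\Theta E^T)=\det(I+F\Theta)$, this gives the determinant formula and the invertibility. It also gives $(I+RE\Theta E^T)\tilde R=R$. Multiply this on the left by $E^T$. □

**Proof of Theorem 3.1.** Write $\Sigma_G=K^1(G,G)$ and $W_G=\operatorname{diag}(w_x)_{x\in G}$.

*Skeletons.* We claim that restriction is a bijection from $U_G$ onto $\mathbb R^{S_G}$. This is clear at a leaf. If it holds for both children, Lemma 3.1(ii) shows that an element of $U_G$ is determined by its values on $S_1\cup S_2$. The claim for $G$ then follows from the choice of $S_G$.

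Let $E_G$ be the matrix of the inverse map, and put $\mathcal E=\operatorname{diag}(E_1,E_2)$. Lemma 3.1(i), applied to both children, gives $K^1(G_1,G_2)=E_1K^1(S_1,S_2)E_2^T$. Hence
$$E_G=\mathcal ET_G,\qquad \Sigma_G=\operatorname{diag}(\Sigma_{G_1},\Sigma_{G_2})+\mathcal E\Omega_G\mathcal E^T. \tag{A.1}$$
The matrices $E_G$ are used only in this proof and are never formed.

*Upward pass.* Put $R_G=(I+W_G\Sigma_G)^{-1}W_G$. We claim that
$$F_G=E_G^TR_GE_G,\qquad \eta_G=E_G^TR_G\,y|_G,\qquad \Delta_G=\det(I+W_G\Sigma_G).$$
This holds at the leaves. For the induction step, apply Lemma A.1 with $\Gamma=\operatorname{diag}(\Sigma_{G_1},\Sigma_{G_2})$, $E=\mathcal E$ and $\Theta=\Omega_G$. By (A.1) the result is exactly (6). In particular, $\det M=(n\lambda)^n\Delta_X$.

*Downward pass.* Regard $y$ as an observation of $z$ at the design, with independent Gaussian errors of variance $n\lambda$. We claim that the law of $z|_G$ given the observations outside $G$ is
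$$\mathcal N\big(E_Gm_G,\ \Sigma_G+E_GZ_GE_G^T\big). \tag{A.2}$$
This is true at the root. Suppose that it holds for $G$. By (A.1), under this law $z|_{G_a}$ has mean $E_a\mu_a$ and covariance $\Gamma_a=\Sigma_{G_a}+E_a\Theta_{aa}E_a^T$, for $a=1,2$. The cross covariance is $E_1\Theta_{12}E_2^T$.

The matrix $\tilde R=(I+W_{G_2}\Gamma_2)^{-1}W_{G_2}$ is the inverse conditional covariance of the observations in $G_2$, padded with zeros at the unobserved sites. Conditioning also on these observations adds
$$E_1\Theta_{12}E_2^T\tilde R\,(y|_{G_2}-E_2\mu_2)$$
to the mean of $z|_{G_1}$, and subtracts $E_1\Theta_{12}E_2^T\tilde RE_2\Theta_{21}E_1^T$ from its covariance. Since $\Gamma_2$ is a covariance matrix, Lemma A.1 applies and gives
$$E_2^T\tilde R=(I+F_2\Theta_{22})^{-1}E_2^TR_{G_2}.$$
Thus (A.2) holds for $G_1$ with the values (7), and likewise for $G_2$. At a leaf, conditioning on its own observation, if there is one, gives (8).

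*The complete fit.* From (8) we obtain $M^{-1}y=(y-\Sigma M^{-1}y)/(n\lambda)$. The matrix $\Phi$ has at most $p2^{Jd}$ columns. So a bounded number of runs and $O(N)$ further operations give (3), (4) and item 4 of Definition 2.1.

At the design points, the rows $u_{t_i}$ form the matrix $n\lambda M^{-1}\Phi$, and $\Sigma-\Sigma M^{-1}\Sigma=n\lambda\Sigma M^{-1}$. By (3),
$$A_\lambda=\Sigma M^{-1}+n\lambda M^{-1}\Phi(\Phi^TM^{-1}\Phi)^{-1}\Phi^TM^{-1}.$$
Comparison with (4) gives $(A_\lambda)_{ii}=v(t_i)/(n\lambda)$, and hence item 3.

*Cost.* We have $\#S_G\le r_G$. The work at $G$ therefore consists of a bounded number of products and Gaussian eliminations, on matrices whose dimensions are at most $r_G+r_{G_1}+r_{G_2}$. Evaluations are needed only for $T_G$, $\Omega_G$, the diagonal of $K^1$ and the rows $\Phi_x$. Summing over the nodes gives both bounds. □

### A.2. Proofs for Section 4

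**Proof of Theorem 4.1.**

*Running time.* We proceed as in nearest neighbor chain clustering [21]. Keep the open gaps in a doubly linked list, with a pointer that starts at the leftmost one. We maintain the property that the products $g_eD_e$ decrease strictly from the leftmost gap up to the pointer.

If the right neighbor of the current gap has a smaller product, move the pointer to it. Otherwise the current gap satisfies the merging rule. Close it, and move to the second open gap on its left, or to the leftmost open gap if there is no such gap. Only the products of its two neighbors have changed, so the property is preserved.

Each of the $N-1$ closures lowers the position of the pointer by at most two. Hence there are at most $3N$ moves to the right, and every step takes $O(1)$ operations.

*A potential.* For an open gap put $\theta_e=D_e/g_e$, and let $\Psi$ be the sum of $\theta_e^{1/4}$ over the open gaps. Initially $\Psi=N-1$, and at the end $\Psi=0$.

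Suppose that $e$ is about to be closed, and let $e'$ be a neighboring open gap. Put $\xi=D_e/D_{e'}$. The merging rule gives
$$\theta_{e'}=\frac{D_{e'}^2}{g_{e'}D_{e'}}\le\frac{D_{e'}^2}{g_eD_e}=\frac{\theta_e}{\xi^2}.$$
Closing $e$ increases $D_{e'}$ by at most $D_e$. It therefore increases $\theta_{e'}^{1/4}$ by at most
$$\theta_e^{1/4}\,\xi^{-1/2}a,\qquad\text{where } a=(1+\xi)^{1/4}-1.$$
Now $\xi=4a+6a^2+4a^3+a^4\ge9a^2$, because $4a+4a^3\ge8a^2$. So the increase is at most $\theta_e^{1/4}/3$.

There are at most two neighbors, and the term $\theta_e^{1/4}$ leaves the sum. Hence $\Psi$ decreases by at least $\theta_e^{1/4}/3$. From now on $\theta_e$ denotes the value at the moment when $e$ is closed. We have proved that
$$\sum_e\theta_e^{1/4}\le3N. \tag{A.3}$$

*From gaps to groups.* For an internal node $G$, let $e(G)$ be the gap whose closure created it. Fix a gap $e'$ and one of its two sides. While $e'$ is open, the groups that border it on that side form a chain $G_0\subset G_1\subset\dots\subset G_l$, where $G_0$ is a leaf. Let $D_i$ be their diameters. For $i\ge1$,
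$$D_i-D_{i-1}\ge g_{e(G_i)}=D_i/\theta_{e(G_i)}.$$
By concavity, $D_i^{1/4}-D_{i-1}^{1/4}\ge D_i^{1/4}/(4\theta_{e(G_i)})$. Summing over $i$ gives
$$\sum_{i=1}^l\frac{(D_i/g_{e'})^{1/4}}{\theta_{e(G_i)}}\le4\Big(\frac{D_l}{g_{e'}}\Big)^{1/4}\le4\theta_{e'}^{1/4}.$$

For each internal node $G\ne X$, the distance from $G$ to $X\setminus G$ is the length of a gap that borders $G$. Summing over all gaps and both sides, and using (A.3), we find
$$\sum_G\rho_G^{1/4}/\theta_{e(G)}\le24N,$$
where the sum runs over these nodes. The weighted arithmetic–geometric mean inequality gives
$$\rho_G^{1/20}\le\frac15\,\frac{\rho_G^{1/4}}{\theta_{e(G)}}+\frac45\,\theta_{e(G)}^{1/4}.$$
Leaves have $\rho_G=0$. The sum in (9) is therefore at most $(24+12)N/5\le8N$. □

**Proof of Theorem 4.2.** Use the tree of Theorem 4.1, whose nodes consist of consecutive sites. The root and the leaves have $r_G\le C$. Let $G$ be any other node.

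A support that meets both $G$ and $X\setminus G$ is an interval, so it contains one of the at most two gaps that border $G$. If this gap has length $g$, the level $j$ of the support satisfies $L2^{-j}\ge g$. By (5), at most $2+\log_2^+(L\rho_G)$ levels $j\ge j_G$ satisfy this inequality. Each level contributes at most $p$ wavelets per gap. Hence
$$r_G\le C(1+\log^+\rho_G),$$
and $\mathcal B_G$ can be listed in $O(1+\log^+\rho_G)$ operations.

Since $(1+\log^+\rho)^3\le C(1+\rho^{1/20})$, inequality (9) shows that all lists are built in $O(N)$ operations and that $\sum_Gr_G^3\le CN$. Theorem 3.1 completes the proof. □

### A.3. Proofs for Section 5

**Proof of Theorem 5.1.**

*The tree.* Each internal node $P$ receives a closed box $Q_P\supset P$ whose sides lie in $[D_P/3,D_P]$. For the root we take a cube of side $D_X$.

To split $P$, choose a coordinate in which $P$ has extent $D_P$. Cut $Q_P$ perpendicularly to it, at a position $\tau$ in the middle third, to be specified below. Sites on the cut go to the lower part. Both children are nonempty. If a child $G$ is internal, take its part of $Q_P$ and shorten every side longer than $D_G$ to length $D_G$, keeping $G$ inside. This gives an admissible box $Q_G$.

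Boxes of the same generation have disjoint interiors. Volumes are multiplied by at most $2/3$ in each generation. So if an internal node $G$ lies $\ell$ generations below $P$, then, using (5),
$$D_G\le3(2/3)^{\ell/d}D_P,\qquad \ell\le C(1+j_G-j_P). \tag{A.4}$$

Let $\nu_k(P)$ be the number of dyadic cubes of level $j_P+k$ that meet $P$. Then
$$\nu_k(P)\le C\min(N,2^{k\delta}),\qquad \sum_P\nu_k(P)\le C(1+k)N. \tag{A.5}$$
The first bound follows from (5) and (D$_\delta$). For the second, (A.4) provides $\ell\le C(1+k)$ such that all nodes $\ell$ generations below $P$ have diameter at most $2^{-j_P-k}$. These nodes, together with the leaves reached earlier, partition $P$, and each of them meets at most $2^d$ of the cubes. As $P$ varies, each of the $2N-1$ nodes is used at most $\ell$ times.

*The cut.* Let $\beta_k(P,\tau)$ be the number of the $\nu_k(P)$ cubes that lie within distance $L2^{-j_P-k}$ of the cutting hyperplane. If $\tau$ is uniform on the middle third, (5) gives $\mathbb E\beta_k\le6(2L+1)2^{-k}\nu_k(P)$.

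Put $C_0=12(2L+1)$, and let $\kappa=O(\log N)$ be the least nonnegative integer with $C_0(1+\kappa)^22^{-\kappa}N<1$. Choose $\tau$ to minimize the step function
$$\sum_{k=0}^{\kappa}\frac{2^k\beta_k(P,\tau)}{(1+k)^2\nu_k(P)}. \tag{A.6}$$
Its mean is at most $C_0$, and so is its minimum. In particular $\beta_\kappa=0$, so no site of $P$ lies within distance $L2^{-j_P-\kappa}$ of the cut.

Let $\omega_k(P)$ be the number of wavelets of level $j_P+k$ whose support meets both children of $P$. Such a support contains a site of $P$ within distance $L2^{-j_P-k}$ of the cut. Hence $\omega_k\le p\beta_k$, and
$$\omega_k(P)\le C(1+k)^22^{-k}\nu_k(P)\quad(k<\kappa),\qquad \omega_k(P)=0\quad(k\ge\kappa). \tag{A.7}$$

*The lists.* The support of a wavelet in $\mathcal B_G$ meets both children of some strict ancestor $P$ of $G$, say the $\ell$-th. Its level is $j_P+k$ with $k\ge j_G-j_P$, so $\ell\le C(1+k)$ by (A.4). Let $a_{k,\ell}(G)$ count the wavelets of $\mathcal B_G$ that arise with given $k$ and $\ell$. Then
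$$r_G\le C+\sum_{k<\kappa}\ \sum_{\ell\le C(1+k)}a_{k,\ell}(G),\qquad a_{k,\ell}(G)\le\max_P\omega_k(P). \tag{A.8}$$
Since $\min(N,2^{k\delta})\le N^{1-1/\delta}2^k$, the bounds (A.5), (A.7) and (A.8) give the first inequality in (10).

Now fix $P$ and $\ell$. If a wavelet of level $j$ belongs to $\mathcal B_G$, then $Q_G$ meets its support, and all sides of $Q_G$ exceed $2^{-j}/6$. So $Q_G$ contains a cube of side $2^{-j}/6$ that meets the support. Comparing volumes, we see that this happens for at most $C$ nodes $G$ of one generation. The sum of $a_{k,\ell}(G)$ over the nodes $\ell$ generations below $P$ is therefore at most $C\omega_k(P)$.

Together with (A.5) and (A.7), this has two consequences. First,
$$\sum_Gr_G\le CN\sum_{k\ge0}(1+k)^42^{-k}\le CN. \tag{A.9}$$
Second,
$$\sum_Ga_{k,\ell}(G)^3\le C\sum_P\omega_k(P)^3\le CN(1+k)^72^{-3k}\min(N,2^{k\delta})^2.$$
Minkowski's inequality applied to (A.8) now yields
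$$\Big(\sum_Gr_G^3\Big)^{1/3}\le CN^{1/3}\sum_{k<\kappa}(1+k)^{10/3}2^{-k}\min(N,2^{k\delta})^{2/3}.$$
If $\delta<3/2$, the last sum is bounded. If $\delta\ge3/2$, then $\min(N,2^{k\delta})^{2/3}\le N^{2/3-1/\delta}2^k$, and the sum is at most $\kappa^{13/3}N^{2/3-1/\delta}$. This proves (10).

*Preprocessing.* A range tree [6, Chapter 5] is built in $O(N\log^dN)$ operations. In $O(\log^dN)$ operations it returns the sites in any box, as a disjoint union of $O(\log^dN)$ stored subsets. If we record the cardinality and the bounding box of each stored subset, a query returns those of the answer.

Every node is the intersection of $X$ with the box defined by the preceding cuts. The cubes counted by $\nu_k(P)$, $k\le\kappa$, can therefore be listed level by level. By (A.5) this takes $O(N\log^2N)$ queries in all. The functions (A.6) are minimized by sorting their breakpoints, at a total cost of $O(N\log^3N)$.

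Finally, a wavelet in the list of a child of $P$ either belongs to $\mathcal B_P$, or has a level $j_P+k$ with $k<\kappa$ and meets one of the cubes listed at that level. Each candidate is tested by two counting queries. By (A.5) and (A.9) there are $O(N\log^2N)$ candidates. The total cost is $O(N\log^{d+2}N)$, and Theorem 3.1 gives the last assertion. □

**Proof of Theorem 5.2.** In this proof, constants depend on $d,\delta,s$ and the norm equivalence.

*The sets.* Put $\gamma=(\delta-1)/(d-1)$ and $h=2^{-m}$, with $m$ large. Let $\mathcal C$ be the set of sums $\sum_{i=1}^m\epsilon_i2^{-i}$, where $\epsilon_i\in\{0,1\}$ if $\lfloor\gamma i\rfloor>\lfloor\gamma(i-1)\rfloor$, and $\epsilon_i=0$ otherwise. It has $q=2^{\lfloor\gamma m\rfloor}$ elements.

A *line* is a set of points in which one coordinate runs through $h\mathbb Z\cap[0,1)$ and the others are fixed in $\mathcal C$. Let $X$ be the union of all lines. Then $N\asymp q^{d-1}2^m\asymp2^{m\delta}$, so $q^{d-1}\asymp N^{1-1/\delta}$. Any $k$ consecutive digit positions include at most $\gamma k+1$ free ones. This gives (D$_\delta$) with $C_X=d2^{d-1}$.

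*A node with a large boundary.* Descend from the root, always into a child that contains at least half of the current node's points of $\mathcal C^d$. Stop at the first node $G$ that contains at most two thirds of $\mathcal C^d$. It contains more than one third.

Take two independent uniform points of $\mathcal C^d$. With probability at least $4/9$, exactly one of them lies in $G$. Pass from the first to the second by changing one coordinate at a time. The $i$-th step runs along a line that is uniformly distributed among the $q^{d-1}$ lines of direction $i$. So in some direction at least $4q^{d-1}/(9d)$ lines meet both $G$ and $X\setminus G$.

On each of these lines choose a site of $G$ that is adjacent, along the line, to a site outside $G$. Let $\mu=\lfloor s\rfloor+1$, and let $\Lambda\ge2\mu$ be a constant to be fixed below. Take $m$ so large that $\Lambda h<1$. The chosen sites are distinct points of $h\mathbb Z^d$. We can therefore keep $\nu\ge c\Lambda^{-d}q^{d-1}$ of them, say $x_1,\dots,x_\nu$, at mutual distances greater than $4\Lambda h$.

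*Two norm estimates.* Let $\chi$ be smooth, equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. For $a\in\mathbb R^\nu$ put
$$u=\sum_la_l\,\chi\Big(\frac{\cdot-x_l}{\Lambda h}\Big).$$
The summands have disjoint supports. Scaling in $L^2(\mathbb R^d)$ and $H^\mu(\mathbb R^d)$, followed by the interpolation inequality, gives
$$\|u\|_K^2\le C(\Lambda h)^{d-2s}|a|^2. \tag{A.10}$$

Now let $f\in H^s$ agree with $u1_G$ on $X$. On the line of $x_l$, take $2\mu+1$ consecutive sites that include $x_l$ and its chosen neighbor. There $u=a_l$, and $1_G$ is a nonconstant sequence of zeros and ones. This sequence is not given by a polynomial $\pi$ of degree less than $\mu$, for then $\pi(\pi-1)$ would vanish identically. One of its differences of order $\mu$ is therefore a nonzero integer. The corresponding difference of $f$ has absolute value at least $|a_l|$.

These sites lie in a cube $Q_l\subset[0,1]^d$ of side $2\mu h$, and the cubes $Q_l$ are disjoint. The Bramble–Hilbert lemma (see [13] for noninteger $s$), the Sobolev embedding and scaling give
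$$\inf_{\deg\pi<\mu}\|f-\pi\|_{L^\infty(Q_l)}\le Ch^{s-d/2}|f|_{H^s(Q_l)},$$
where $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm. Differences of order $\mu$ annihilate these polynomials, so $|a_l|\le Ch^{s-d/2}|f|_{H^s(Q_l)}$. The squared seminorm is superadditive over disjoint cubes. Hence
$$\|f\|_K^2\ge ch^{d-2s}|a|^2. \tag{A.11}$$
The constants in (A.10) and (A.11) do not depend on $\Lambda$. As $2s>d$, we can fix $\Lambda$ so that $C\Lambda^{d-2s}<c$.

*The rank.* The matrix $\mathbf K=K(X,X)$ is positive definite, since $H^s$ interpolates arbitrary values on $X$. Put $\mathbf P=\mathbf K^{-1}$. Then $y^T\mathbf Py$ is the least squared norm of an interpolant of $y\in\mathbb R^X$.

Write $u|_X=y_1+y_2$, where $y_1$ is supported in $G$ and $y_2$ in $X\setminus G$. For $a\ne0$, (A.10) and (A.11) give
$$(y_1+y_2)^T\mathbf P(y_1+y_2)<y_1^T\mathbf Py_1,$$
and so $y_2^T\mathbf Py_1<0$.

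Split the matrices into blocks according to $G$ and $X\setminus G$. We have shown that the linear map $a\mapsto\mathbf P_{21}(u|_G)$ is injective, so $\operatorname{rank}\mathbf P_{21}\ge\nu$. From $\mathbf{PK}=I$ we get $\mathbf P_{21}=-\mathbf P_{22}\mathbf K_{21}\mathbf K_{11}^{-1}$. Therefore $\operatorname{rank}\mathbf K_{21}\ge\nu\ge cN^{1-1/\delta}$. □
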